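\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\SX}{\mathbb{X}}
\newcommand{\SU}{\mathbb{U}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\acc}{\mathrm{acc}}

\title{On the memory of reachability policies:\\
A threshold between linear programming and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully observed Markov control models whose payoff is the limit of a bounded, rational-valued function $f$ of the sequence of marked sets visited by the process; the limit is assumed to exist along every sequence. Policies may randomize and use a clock, but they have only $m$ memory states. We attach an index $N(f)$ to every such $f$ and prove a dichotomy. If $m\geq N(f)$, these policies match all policies in every countable model, and in finite models their value is given by a linear program. If $m<N(f)$, it is undecidable whether their value in a finite model exceeds a fixed rational number. For reaching a closed set under $k$ hitting constraints the threshold is $2^k$, and below it the value cannot be approximated within some fixed error. Finally, for a delivery task of index $N\geq2$ and any $\delta\in(0,1)$, no algorithm separates the models in which Markovian policies succeed with probability arbitrarily close to one from those in which every policy with $N-1$ memory states succeeds with probability at most $\delta$.
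\end{abstract}

\section{Introduction}

Many control tasks for Markov Decision Processes (MDP) ask which regions of the state space are visited, and in what order. The usual way to solve them is to enlarge the state with a record of the past. The record has to be stored by the controller, and it can grow exponentially with the task. In this work we determine how large the record must be, and what happens to the optimization problem when the controller has less.

Our starting point is the work of \'Avila and Junca \cite{AJ}. Let $\tau_A,\tau_B$ be the hitting times of two disjoint sets. They write the reach-avoid problem
\begin{equation}\tag{P1}\label{P1}
\sup_\pi P^\pi_\nu(\tau_A<\tau_B,\ \tau_A<\infty)
\end{equation}
as a long-run average reward problem, for which Markovian policies suffice. They observe that such policies do not suffice for the case $k=1$ of
\begin{equation}\tag{P2}\label{P2}
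\sup_\pi P^\pi_\nu(\tau_A<\infty)\quad\text{s.t.}\quad P^\pi_\nu(\tau_{B_i}<\infty)\leq\epsilon_i,\quad i=1,\dots,k,
\end{equation}
and they obtain a linear program after adding one bit to the state. The same bit is used for joint chance constraints in \cite{Schmid}, and products with automata play this role in \cite{EKVY}.

We consider a class of payoffs that contains \eqref{P1} and the Lagrangians of \eqref{P2} with rational multipliers. Let $\Sigma$ be a finite set of labels. Each state $x$ carries a label $\ell(x)\in\Sigma$ or is unlabelled, in which case $\ell(x)$ is the empty word $\varnothing$. The word seen up to time $t$ is $W_t=\ell(X_0)\cdots\ell(X_t)\in\Sigma^*$.

\begin{definition}\label{spec}
A \emph{specification} is a bounded function $f:\Sigma^*\to\mathbb{Q}$ such that $f(a_1\cdots a_n)$ converges for every infinite sequence of labels $a_1,a_2,\dots$. The payoff of a policy $\pi$ is the long-run average reward
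\[
J(\pi)=\lim_{T\to\infty}\frac1T\sum_{t<T}E^\pi_\nu f(W_t)=E^\pi_\nu\Big[\lim_{t\to\infty}f(W_t)\Big].
\]
\end{definition}

The next definition counts the different preferences about the future that the past can create.

\begin{definition}\label{index}
The \emph{residual} of $f$ at $w\in\Sigma^*$ is the function $f_w(v)=f(wv)-f(w)$. The word $w$ is \emph{live} if $f_w$ is not identically zero. Live words $w,w'$ are \emph{equivalent} if $f_w=\gamma f_{w'}$ for some $\gamma>0$. The \emph{index} $N(f)\leq\infty$ is the number of classes of live words, and $N_+(f)$ is the number of classes whose residuals take a positive value.
\end{definition}

This is the Myhill--Nerode congruence, taken up to positive affine changes of utility. Residuals are used to measure memory in safety games in \cite{CFH}, and memory structures that work in all stochastic games are studied in \cite{BORV}. Payoffs of index one correspond to the recursive utilities of \cite{Bowling,SR}.

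Let $V$ be the optimal payoff over all policies. Let $V_m$ be the optimal payoff over the policies that see the time, the current state, and a memory with $m$ states. Thus $V_1$ is the value of Markovian policies. Allowing the clock is natural, since stationary policies can be far from optimal under a hitting constraint \cite{Omidi}. Policies with a clock and finite memory are studied for countable models in \cite{KMST,MM}.

Bounding the memory is known to cause NP-hardness for multi-objective MDPs \cite{DKQR} and for partially observed models with finite horizon \cite{Bovy}. Undecidability is classical for partially observed models with infinite horizon \cite{CL,MHC}, where hidden states force the controller to use one action in all of them. That mechanism is absent here: the controller sees the state and may treat each state separately.

Our contributions are the following.
\begin{enumerate}
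\item[(i)] We classify all pairs $(f,m)$. If $m\geq N(f)$, then $V_m=V$ in every countable model, and for fixed $f$ this value is computable in polynomial time in finite models (Theorem \ref{enough}). If $m<N(f)$, it is undecidable whether $V_m$ exceeds a fixed rational number in a finite model. If moreover $m\leq N_+(f)$, then $V_m$ cannot be approximated within a fixed error that depends on $f$ and $m$ (Theorem \ref{little}).
\item[(ii)] For \eqref{P2} with $A$ closed, the threshold is exactly $2^k$. With one memory state fewer the optimum cannot be approximated, even if a small violation of the constraints is allowed (Corollary \ref{constraints}).
\item[(iii)] One might hope to detect the particular models in which less memory is enough. For a delivery task of index $N$ we show that no algorithm separates $V_1=1$ from $V_{N-1}\leq\delta$, even among models with $V=1$ (Theorem \ref{gap}). The proof rests on a stronger form of the undecidability theorem for probabilistic automata, in which a reader who sees the state may use all letters but one at each step (Proposition \ref{banned}).
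\end{enumerate}

Section \ref{prelim} sets up policies and automata. Sections \ref{secEnough} and \ref{secLittle} prove the two halves of the dichotomy. Section \ref{secCon} treats \eqref{P2}, and Section \ref{secGap} the delivery task. Examples and open questions are in Sections \ref{secEx} and \ref{future}. The proofs of the propositions are in the appendices.

\section{Markov control model and probabilistic automata}\label{prelim}

\subsection{Policies with bounded memory}

A \emph{model} consists of countable sets $\SX$ and $\SU$ of states and actions, nonempty sets $\SU(x)$ of feasible actions, a transition kernel $Q(x'|x,u)$, a label map $\ell$ and an initial distribution $\nu$. It is \emph{finite} if $\SX,\SU$ are finite and $Q,\nu$ are rational. A set of states is \emph{closed} if no action can leave it. We write $\Pi$ for the set of randomized history-dependent policies.

\begin{definition}
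Let $m\geq1$. A policy in $\Pi_m$ keeps a memory $I_t\in\{1,\dots,m\}$ and is given by stochastic kernels
\[
I_0\sim\iota_0(\cdot|X_0),\qquad U_t\sim\mu_t(\cdot|X_t,I_t),\qquad I_{t+1}\sim\iota_{t+1}(\cdot|X_t,I_t,U_t,X_{t+1}).
\]
We set $V_m=\sup_{\pi\in\Pi_m}J(\pi)$ and $V=\sup_{\pi\in\Pi}J(\pi)$.
\end{definition}

Under such a policy $(X_t,I_t)$ is a time-inhomogeneous Markov chain. Conditioning the action on the observed history gives a policy in $\Pi$ with the same law of states and actions. Hence $V_1\leq V_2\leq\dots\leq V$.

\subsection{Probabilistic automata}

An \emph{instance} $\mathcal P$ consists of two rational stochastic $18\times18$ matrices, a rational initial distribution and an accepting state. For a binary word $w$, let $\acc(w)$ be the probability of being in the accepting state after applying the matrices named by $w$. Put $\lambda=1/18$. The instance is \emph{positive} if $\acc(w)>\lambda$ for some $w$, and \emph{negative} otherwise. We use the following result; for an earlier version with a fixed number of states see \cite{BC}.

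\begin{thm}[{\cite[Theorem 1(c)]{Rote}}]\label{PFA}
It is undecidable whether an instance is positive.
\end{thm}

An \emph{automaton} over a finite alphabet has a finite set of states $R$, a start state $o\in R$, and two further absorbing states $\oplus,\ominus$. Each letter $b$ acts by a rational kernel $K_b$ from $R$ to $R\cup\{\oplus,\ominus\}$. For a given sequence of letters, $p_n^+$ and $p_n^-$ denote the probabilities of entering $\oplus$ and $\ominus$ at step $n\geq1$. A \emph{reader} chooses each letter, possibly at random, after seeing the past states and letters. The automaton is \emph{controllable} if some reader reaches $\oplus$ with probability one.

The next proposition, proved in Appendix \ref{appA}, puts Theorem \ref{PFA} in the form we need. It uses the known amplification by repeated trials \cite{CL,BT,GO}.

\begin{proposition}\label{base}
Let $\eta>0$ be rational. From an instance $\mathcal P$ one can compute a controllable automaton over $\{0,1\}$, with $|R|=80$ and $K_b(r,\cdot)=\frac23\delta_o+\frac13L_b(r,\cdot)$ for stochastic kernels $L_b$, such that:
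\begin{enumerate}
\item[(a)] If $\mathcal P$ is negative, then $p_n^+\leq\eta p_n^-$ for every sequence and every $n$.
\item[(b)] If $\mathcal P$ is positive, then for every $M$ there is a sequence with $\sum_n(p_n^++p_n^-)=1$ and $p_n^+\geq Mp_n^-$ for all $n$.
\end{enumerate}
\end{proposition}

\section{Enough memory: A linear programming formulation}\label{secEnough}

This half of the dichotomy is a weighted version of the argument of Derman and Strauch \cite{DS}.

\begin{thm}\label{enough}
Let $f$ be a specification and $m\geq N(f)$. In every model, each $\pi\in\Pi$ has the same payoff as some $\pi'\in\Pi_m$. For fixed $f$, the value $V_m=V$ of a finite model is computable in polynomial time by linear programming.
\end{thm}

\begin{proof}
If $N=N(f)$ is zero then $f$ is constant, so assume $N\geq1$. For all words $w,a,v$ we have $f_{wa}(v)=f_w(av)-f_w(a)$. Hence prefixes of live words are live, and
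\begin{equation}\label{cong}
f_w=\gamma f_{w'}\quad\Longrightarrow\quad f_{wa}=\gamma f_{w'a}.
\end{equation}
If $w$ is live and $f_{wv}=\gamma f_w$ with $\gamma>0$, then $f_{wv^n}=\gamma^nf_w$, so $\gamma\leq1$ because $f$ is bounded. Deleting the factor between two equivalent prefixes of a live word therefore keeps its class and does not shrink its residual. It follows that each class $i\in\{1,\dots,N\}$ contains a word $w_i$, of length less than $N$, whose residual is largest in norm.

For a live word $w$ of class $[w]$ write $f_w=\gamma(w)f_{w_{[w]}}$, where $0<\gamma(w)\leq1$. Put $\gamma(w)=0$ for the other words. By \eqref{cong}, if $[w]=i$ then $\gamma(wa)=\gamma(w)\gamma(w_ia)$, and $[wa]=[w_ia]$ when these words are live.

On $S=\SX\times\{1,\dots,N\}$ define a substochastic kernel and a reward by
\begin{align*}
\widehat Q\big((x',i')|(x,i),u\big)&=Q(x'|x,u)\,\gamma(w_i\ell(x'))\,\mathbf 1\{[w_i\ell(x')]=i'\},\\
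r\big((x,i),u\big)&=\sum_{x'}Q(x'|x,u)f_{w_i}(\ell(x')).
\end{align*}
Given $\pi$, let $y_t(s,u)=E^\pi_\nu[\gamma(W_t);\,(X_t,[W_t])=s,\,U_t=u]$ and $y_t(s)=\sum_uy_t(s,u)$. Then $y_0(s)$ does not depend on $\pi$, and
\begin{align}
y_{t+1}(s')&=\sum_{s,u}y_t(s,u)\widehat Q(s'|s,u),\label{flow}\\
E^\pi_\nu f(W_{t+1})-E^\pi_\nu f(W_t)&=\sum_{s,u}y_t(s,u)r(s,u).\label{incr}
\end{align}
Let $\pi'$ keep $I_t=[W_t]$ as long as $W_t$ is live, and use $\mu_t(u|s)=y_t(s,u)/y_t(s)$ whenever $y_t(s)>0$. Its other choices are arbitrary. By induction on \eqref{flow}, $\pi'$ has the same $y_t$ as $\pi$. By \eqref{incr} it has the same payoff.

The same construction realizes every nonnegative solution of \eqref{flow} with the given $y_0(s)$. Thus $V-E_\nu f(W_0)$ is the optimal total reward of $(S,\widehat Q,r)$ started from $y_0$, where the missing mass goes to a cemetery with reward zero.

Now let the model be finite. An \emph{end component} is a set of state-action pairs whose transitions stay among its states with probability one and whose graph is strongly connected. We use two standard facts, see \cite{dA}: the union of the end components is computable in polynomial time, and the expected number of uses of pairs outside this union is bounded uniformly over policies.

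The reward vanishes on end components. Indeed, a transition from $(x,i)$ to a labelled state $x'$ inside a component is the first step of a closed walk on which all factors $\gamma$ equal one. If $v$ is the word of this walk, then $f_{w_iv^n}=f_{w_i}$. So $f$ jumps by $f_{w_i}(\ell(x'))$ infinitely often along $w_ivv\cdots$, and convergence forces this jump to be zero.

Consequently the optimal total reward $h^*(s)$ is finite, and it is feasible for
\begin{align}\tag{LP}\label{LP}
\min\ &\sum_s y_0(s)h(s)\\\notag
\text{s.t. }&h(s)\geq r(s,u)+\sum_{s'}\widehat Q(s'|s,u)h(s')\quad\text{for all feasible }(s,u),\\\notag
&h(s)\geq0\quad\text{for all $s$ in an end component.}
\end{align}
Let $h$ be feasible, extended by zero to the cemetery. Under any policy, the expected reward of the first $T$ steps from $s$ is at most $h(s)-Eh(S_T)$. The process eventually stays in end components or in the cemetery, so $\liminf_TEh(S_T)\geq0$. Hence $h\geq h^*$, and the value of \eqref{LP} is $V-E_\nu f(W_0)$.
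\end{proof}

\section{Too little memory}\label{secLittle}

\begin{thm}\label{little}
Let $f$ be a specification and $1\leq m<N(f)$.
\begin{enumerate}
\item[(a)] There is a rational $\theta$ such that it is undecidable whether a finite model has $V_m>\theta$. Moreover, $V_m<V$ in some finite model.
\item[(b)] If also $m\leq N_+(f)$, there are rationals $\theta$ and $\delta>0$ such that no algorithm separates the finite models with $V_m=\theta$ from those with $V_m\leq\theta-\delta$.
\end{enumerate}
\end{thm}

The proof has two parts. We first build an unlabelled model in which $m+1$ types of trajectories must be led to different exits. We then use $m+1$ inequivalent residuals to make each type prefer its own exit.

\subsection{A routing model}

With $m$ memory states, the $m+1$ types cannot all be told apart at the same state and time. Type $0$ will run the automaton of Proposition \ref{base}. The other types will fill the memory at every state that type $0$ needs in order to read one of the two letters. This forces type $0$ to read the same letter from all of its states. Letting one route block another is an idea from the disjoint paths problem \cite{FHW}. The difficulty here is that the blocking types could leave one at a time, or hide in another route. The checkpoints below prevent both.

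Fix $\sigma\in\{\frac12,1\}$ and take the automaton of Proposition \ref{base} with $\eta=1$. The states are:
\begin{itemize}
\item the \emph{lanes} $H_0=R$ and $H_j=\{h_j\}$ for $1\leq j\leq m$, where we also write $h_0=o$;
\item the \emph{junctions}, namely private states $s_0,\dots,s_m$, checkpoints $e_0,\dots,e_m$, and crossings $(r,b)\in R\times\{0,1\}$;
\item the absorbing \emph{exits} $d_0,\dots,d_m,\oplus,\ominus$.
\end{itemize}
In lane $j$ an action is a letter $b\in\{0,1\}$ together with, if $j\geq1$, a flag \emph{stay} or \emph{leave}. With probability $1-\sigma$ the process moves to $d_j$. With probability $\sigma/3$ each, it moves to:
\begin{enumerate}
\item the private state $s_j$;
\item a uniform checkpoint among the $e_i$ with $i\neq j$, or among all checkpoints if the flag is \emph{leave};
\item a crossing. From $r\in R$ this is $(r,b)$. From $h_1$ it is uniform on $R\times\{1-b\}$. From $h_j$ with $j\geq2$ it is uniform on $R\times\{0,1\}$.
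\end{enumerate}
From $s_j$ the process goes to $h_j$. At $e_i$ the controller selects the next state among $h_0,\dots,h_m$ and, if $i\geq1$, $d_i$. At $(r,b)$ it selects one of $h_1,\dots,h_m$, or it \emph{passes}, in which case the next state has law $L_b(r,\cdot)$. \emph{Round} $n\geq1$ consists of the two steps from time $2n-2$ to time $2n$.

Given a policy in $\Pi_m$, let $P_j$ be the law of the process started at $h_j$. We call this process \emph{type} $j$. Its initial memory may have any law. Let $D_0$ be the event of absorption in $\{d_0,\oplus,\ominus\}$. Let $D_1$ be the event of absorption in $d_1$ or of no absorption at all. For $j\geq2$, let $D_j$ be the event of absorption in $d_j$. Put
\[
\err=\sum_{j=0}^mP_j(D_j^c),\qquad c=\frac1{960(m+1)},\qquad C=\frac{18}{c^2}.
\]
Every positive transition probability from a lane to a junction is at least $c$. We write $P_j(d)$ for the probability of absorption in the exit $d$. The following result is proved in Appendix \ref{appB}.

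\begin{proposition}\label{routing}
\begin{enumerate}
\item[(a)] If $\mathcal P$ is negative, every policy in $\Pi_m$ satisfies $P_0(\oplus)\leq P_0(\ominus)+C\,\err$.
\item[(b)] If $\mathcal P$ is positive and $\sigma=\frac12$, some policy in $\Pi_m$ has $\err=0$ and $P_0(\oplus)>P_0(\ominus)$.
\item[(c)] If $\mathcal P$ is positive and $\sigma=1$, there are policies in $\Pi_m$ with $P_j(d_j)=1$ for all $j\geq1$ and $P_0(\oplus)$ arbitrarily close to one.
\end{enumerate}
\end{proposition}

\subsection{From routing to specifications}

For a function $\varphi$ on words and a finitely supported vector $\rho$, write $\varphi(\rho)=\sum_v\rho(v)\varphi(v)$. The next lemma is the usual construction of a strictly proper scoring rule.

\begin{lemma}\label{lottery}
Let $\varphi_0,\dots,\varphi_m$ be the residuals of pairwise inequivalent live words. There are a finite set of words $F\ni\varnothing$, on which no $\varphi_j$ vanishes identically, and rational probability vectors $\rho_0,\dots,\rho_m$ with support $F$, such that $\varphi_j(\rho_j)>\varphi_j(\rho_i)$ for $i\neq j$. Moreover, $\varphi_j(\rho_j)>0$ whenever $\varphi_j$ takes a positive value.
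\end{lemma}

\begin{proof}
Choose a finite $F\ni\varnothing$ on which the $\varphi_j$ are nonzero, no two are positive multiples of each other, and each takes a positive value if it ever does. Since $\varphi_j(\varnothing)=0$, none is constant on $F$.

For $0<s<|F|^{-|F|}$, maximize $\varphi_j(\rho)$ over the probability vectors on $F$ with $\sum_v\log\rho(v)\geq\log s$. This constraint is active at every maximizer, so strict concavity makes the maximizer $\rho_j$ unique. Lagrange multipliers give $\varphi_j(v)=\alpha_j-t_j/\rho_j(v)$ on $F$, with $t_j>0$. If $\rho_i=\rho_j$, then $\varphi_i/t_i-\varphi_j/t_j$ is constant on $F$ and vanishes at $\varnothing$, which forces $i=j$. Uniqueness now gives the strict inequalities. As $s\to0$ we have $\varphi_j(\rho_j)\to\max_F\varphi_j$, so the last claim holds for small $s$. All these inequalities survive a small perturbation to rational vectors.
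\end{proof}

\begin{proof}[Proof of Theorem \ref{little}]
Choose pairwise inequivalent live words $w_0,\dots,w_m$. Put $\varphi_j=f_{w_j}$ and apply Lemma \ref{lottery}. These finitely many rational data depend only on $f$ and $m$.

We extend the routing model as follows. The process starts, uniformly at random, on one of $m+1$ deterministic paths of equal length. Path $j$ spells $w_j$, padded with unlabelled states, and leads to $h_j$. To each exit $d$ we assign a probability vector $\rho^d$ on $F$, with $\rho^{d_j}=\rho_j$. After $d$ the process draws $v\sim\rho^d$, spells $v$, and enters an unlabelled absorbing state. Every policy in $\Pi_m$ induces one in the routing model, and conversely. We have
\[
(m+1)J(\pi)=\sum_j\Big[f(w_j)+\sum_dP_j(d)\varphi_j(\rho^d)\Big].
\]
Define $\theta$ by $(m+1)\theta=\sum_j[f(w_j)+\varphi_j(\rho_j)]$.

(a) Take $\sigma=\frac12$, so that an exit is reached almost surely. Let $\Delta=\min_{i\neq j}[\varphi_j(\rho_j)-\varphi_j(\rho_i)]$. Let $\zeta$ be a rational vector on $F$ with sum zero and $\varphi_0(\zeta)=1$. Set $\rho^\oplus=\rho_0+\kappa\zeta$ and $\rho^\ominus=\rho_0-\kappa\zeta$. Here the rational $\kappa>0$ is so small that these are probability vectors, $\kappa|\varphi_j(\zeta)|\leq\Delta/2$ for all $j$, and $\kappa C\leq\Delta/2$. Then
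\[
(m+1)(J(\pi)-\theta)\leq\kappa\big(P_0(\oplus)-P_0(\ominus)\big)-\tfrac\Delta2\,\err,
\]
with equality when $\err=0$. By Proposition \ref{routing}, $V_m>\theta$ if and only if $\mathcal P$ is positive, and Theorem \ref{PFA} applies. Since the automaton is controllable, a policy that remembers the type can always achieve $\err=0$ and $P_0(\oplus)>0=P_0(\ominus)$. So negative instances give $V_m\leq\theta<V$.

(b) Take $\sigma=1$. Choose the words so that every $\varphi_j$ with $j\neq1$ takes a positive value. If $\varphi_1\leq0$, replace $\rho_1$ by $\delta_\varnothing$, also in the definition of $\theta$. The inequalities $\varphi_j(\rho_j)>\varphi_j(\rho_i)$ persist, because in that case $\varphi_1(\rho_i)<0<\varphi_i(\rho_i)$ for $i\neq1$. Set $\rho^\oplus=\rho_0$ and $\rho^\ominus=\frac12(\rho_0+\delta_\varnothing)$.

Type $j$ gains $\varphi_j(\rho^d)$ at the exit $d$, and gains zero if it never exits. This gain is always at most $\varphi_j(\rho_j)$. It is strictly smaller outside $D_j$, and for $j=0$ also at $\ominus$. Hence there is a rational $\Delta'>0$, independent of $\mathcal P$, with
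\[
(m+1)(\theta-J(\pi))\geq\Delta'\big(\err+P_0(\ominus)\big).
\]
If $\mathcal P$ is positive, this and Proposition \ref{routing}(c) give $V_m=\theta$. Suppose $\mathcal P$ is negative. The exit $d_0$ cannot be reached, so
\[
1\leq\err+P_0(\oplus)+P_0(\ominus)\leq(C+1)\big(\err+P_0(\ominus)\big).
\]
Therefore $V_m\leq\theta-\delta$ with $\delta=\Delta'/((m+1)(C+1))$.
\end{proof}

The extra assumption in (b) cannot simply be dropped. Call $f$ \emph{regular} if $f(w)$ is determined by the state of a deterministic finite automaton after reading $w$. The next result is proved in Appendix \ref{appD}.

\begin{proposition}\label{safety}
If $f$ is regular and $N_+(f)=0$, then the value $V_m$ of a finite model can be computed to any given precision, for every $m$.
\end{proposition}

\section{Reach with several hitting constraints}\label{secCon}

Consider \eqref{P2} for disjoint sets $A,B_1,\dots,B_k$, with $A$ closed. Let $C_m(\epsilon)$ be its value over $\Pi_m$, where $C_m(\epsilon)=-\infty$ if no policy in $\Pi_m$ is feasible. The first claim below is the known state augmentation \cite{AJ,EKVY}.

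\begin{corollary}\label{constraints}
If $m\geq2^k$, then $C_m(\epsilon)$ equals the value of \eqref{P2} over $\Pi$. If $m<2^k$, there is $\delta>0$ such that no algorithm, given a finite model and a rational $\epsilon\in[0,1]^k$, always returns $q\in\mathbb Q\cup\{-\infty\}$ with
\[
C_m(\epsilon)-\delta\leq q\leq C_m(\epsilon+\delta\mathbf 1)+\delta.
\]
\end{corollary}

\begin{proof}
Add to the state the set of indices $i$ for which $B_i$ has been hit. All $k+1$ hitting probabilities are then limits of one-time marginals. A Markovian policy of the augmented model reproduces these marginals \cite{DS}. This proves the first claim.

For the second, label $A$ by $\mathsf a$ and $B_i$ by $\mathsf b_i$, and let
\[
f(w)=\mathbf 1\{\mathsf a\text{ occurs in }w\}-\#\{i:\mathsf b_i\text{ occurs in $w$ with no $\mathsf a$ before it}\}.
\]
The live words are those without $\mathsf a$. Their residual depends only on the set $B$ of labels already seen, and satisfies $f_w(\mathsf a)=1$ and $f_w(\mathsf b_i)=-\mathbf 1\{\mathsf b_i\notin B\}$. Thus $N(f)=N_+(f)=2^k$, and Theorem \ref{little}(b) gives a gap $\delta_0>0$.

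Making the states labelled $\mathsf a$ absorbing does not change $V_m$. After this change, $J(\pi)=P^\pi_\nu(\tau_A<\infty)-\sum_iP^\pi_\nu(\tau_{B_i}<\infty)$. Take $\delta=1/n$ with $2(k+1)\delta<\delta_0$, and suppose the algorithm exists. Let $q^*$ be the maximum of $q(\epsilon)-\sum_i\epsilon_i$ over $\epsilon\in\{0,\delta,\dots,1\}^k$. Rounding the hitting probabilities of any policy up to this grid gives $q^*\geq V_m-(k+1)\delta$. The upper bound on $q$ gives $q^*\leq V_m+(k+1)\delta$. This contradicts Theorem \ref{little}(b).
\end{proof}

\section{No memory against almost full memory}\label{secGap}

In the routing model the good policies use all $m$ memory states. We now show that one cannot even tell whether a given model needs no memory or all of it.

The \emph{delivery task} with $N$ items has pick-up labels $\mathsf p_1,\dots,\mathsf p_N$, delivery labels $\mathsf d_1,\dots,\mathsf d_N$ and a target label $\mathsf a$. An occurrence of $\mathsf d_i$ is \emph{wrong} unless the latest pick-up was $\mathsf p_i$; before any pick-up the item held is $1$. Let $f(w)=1$ if $\mathsf a$ occurs in $w$ before any wrong delivery, and $f(w)=0$ otherwise. A word is live when it contains neither $\mathsf a$ nor a wrong delivery. Its class is the item held, as the values $f_w(\mathsf d_i\mathsf a)$ show. So $N(f)=N$.

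\begin{thm}\label{gap}
Let $N\geq2$ and $\delta\in(0,1)$, and consider the delivery task with $N$ items. Among the finite models with $V_N=V=1$, no algorithm separates those with $V_1=1$ from those with $V_{N-1}\leq\delta$.
\end{thm}

In particular, for this task and any $m<N$, no algorithm approximates $V_m$ within a fixed error smaller than $1/2$.

A policy with $N-1$ memory states must give up only one item at each time. So we need automata that resist a reader who is denied only one letter at each step.

\begin{definition}
Consider an automaton over $\{1,\dots,N\}$ and a deterministic sequence $z_1,z_2,\dots$ of \emph{banned} letters. A reader \emph{fails} at step $n$ if it chooses $z_n$ or enters $\ominus$. It \emph{succeeds} if it enters $\oplus$ without failing. The run ends at the first success or failure. The automaton is \emph{$\eta$-sound} if, for all banned sequences, all readers and all $T$,
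\[
P(\text{success by step }T)\leq\eta\,P(\text{failure by step }T).
\]
\end{definition}

The following proposition is proved in Appendix \ref{appC}.

\begin{proposition}\label{banned}
Let $N\geq2$ and let $\eta>0$ be rational. From an instance $\mathcal P$ one can compute a controllable automaton over $\{1,\dots,N\}$ such that:
\begin{enumerate}
\item[(a)] If $\mathcal P$ is negative, the automaton is $\eta$-sound.
\item[(b)] If $\mathcal P$ is positive, then for all $\kappa\in(0,1)$ and $M>0$ some finite word leads to absorption with probability one and satisfies $\sum_n\kappa^np_n^+>M\sum_n\kappa^np_n^-$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{gap}]
Choose a rational $\kappa=\eta\in(0,\delta/7]$ and take the automaton of Proposition \ref{banned}. The model is the following.
\begin{itemize}
\item The process starts at a state $s$, where it may wait or move to $o$.
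\item At $r\in R$ the controller chooses a letter $i$ and moves to a state $(r,i)$ labelled $\mathsf p_i$.
\item From $(r,i)$, with probability $\kappa$ the step is \emph{executed} and the next state has law $K_i(r,\cdot)$. Otherwise the process moves to a single state $e$.
\item At $e$ the controller chooses $j$. The process then visits a state labelled $\mathsf d_j$ and returns to $s$.
\item The states $\oplus$ and $\ominus$ are absorbing, and $\oplus$ is labelled $\mathsf a$.
\end{itemize}
All other states are unlabelled. An \emph{attempt} starts whenever the process moves from $s$ to $o$ before any wrong delivery. The automaton is controllable, so a policy that remembers the item can avoid both $\ominus$ and wrong deliveries, and reach $\oplus$ with a fixed positive probability in each attempt. Thus $V=1$, and $V_N=1$ by Theorem \ref{enough}.

Let $\mathcal P$ be positive, and take a word of length $n$ as in (b). Start attempts only at multiples of $2n+4$, and read this word in each attempt. The item held at $e$ is then a function of the time. So a Markovian policy can do this and always deliver correctly. Its payoff is at least $M/(M+1)$, and hence $V_1=1$.

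Let $\mathcal P$ be negative and $\pi\in\Pi_{N-1}$. At state $e$ and time $t$, each memory state gives probability more than $\frac12$ to at most one delivery. Hence some item $z(t)$ is delivered with probability at most $\frac12$ from every memory state. Call the choice of the letter $z(t+2)$ at time $t$ \emph{banned}.

A banned choice during an attempt leads at once to the first wrong delivery with conditional probability at least $(1-\kappa)/2\geq\frac14$. So the expected number of banned choices in all attempts is at most $4$. The expected number of executed ones is at most $4\kappa$.

Given the past, an attempt is the run of a reader against a deterministic banned sequence, cut after an independent number $T$ of steps with $P(T\geq n)=\kappa^n$. Average the soundness inequality over $T$ and sum over attempts. The expected number of successful attempts is then at most $\eta$ times the expected number of failed ones. A failed attempt enters $\ominus$ or executes a banned choice, so the latter number is at most $1+4\kappa$. A trajectory with payoff one contains a successful attempt or an executed banned choice. Therefore
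\[
J(\pi)\leq4\kappa+\eta(1+4\kappa)\leq7\kappa\leq\delta.
\]
The result follows from Theorem \ref{PFA}.
\end{proof}

\section{Examples}\label{secEx}

The table lists some specifications and their indices, which follow directly from Definition \ref{index}. In the last two rows there is a single label, so $|w|$ counts the visits to one set.

\begin{center}
\begin{tabular}{lcc}
Specification & $N(f)$ & $N_+(f)$\\\hline
Reach-avoid, Problem \eqref{P1} & $1$ & $1$\\
Lagrangian of \eqref{P2} used in Section \ref{secCon} & $2^k$ & $2^k$\\
Visit $k$ targets in a prescribed order & $k$ & $k$\\
Visit $k$ targets in any order & $2^k-1$ & $2^k-1$\\
Hit as few of $k$ obstacles as possible & $2^k-1$ & $0$\\
$f(w)=1-2^{-|w|}$ & $1$ & $1$\\
$f(w)=|w|/(1+|w|)$ & $\infty$ & $\infty$
\end{tabular}
\end{center}

For instance, maximizing the probability of visiting two targets is a linear program with three memory states, while the value with one bit cannot be approximated. For two obstacles and one bit, the value can be approximated by Proposition \ref{safety}, but comparing it with a threshold is undecidable. In the last row, $V_m$ is uncomputable for every $m$.

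\section{Future work}\label{future}

Three questions remain open. First, our dichotomy is complete for the threshold problem, but not for approximation: when $N_+(f)<m<N(f)$ we only have Proposition \ref{safety}. Second, Theorem \ref{gap} uses the fact that the item held can be overwritten. We do not know how large the corresponding gap in memory can be for \eqref{P2}, where the record of the past only grows. Finally, Definition \ref{spec} excludes requirements such as visiting a set infinitely often. It would be interesting to know whether a similar dichotomy holds for all $\omega$-regular specifications.

\appendix

\section{Proof of Proposition \ref{base}}\label{appA}

We encode four symbols $a_0,a_1,\$,\#$ by the binary words $1,01,001,0001$. Let $S$ consist of the $18$ states of $\mathcal P$ and two new states $\star,\diamond$. The symbols act on $S$ as follows.
\begin{itemize}
\item From $\star$, the symbol $\#$ leads to the initial distribution of $\mathcal P$ with probability $\eta/(1+\eta)$, and to $\diamond$ otherwise. The other symbols fix $\star$.
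\item From a state $q$ of $\mathcal P$, the symbol $a_b$ applies matrix $b$. The symbol $\$$ leads to the initial distribution of $\mathcal P$ if $q$ is accepting, and to $\star$ otherwise. The symbol $\#$ leads to $\oplus$.
\item The symbols $a_0,a_1$ fix $\diamond$. The symbol $\$$ fixes it with probability $\lambda$ and leads to $\star$ otherwise. The symbol $\#$ leads to $\ominus$.
\end{itemize}
Let $R=S\times\{0,1,2,3\}$ and $o=(\star,0)$. The kernel $L_0$ sends $(s,k)$ to $(s,k+1)$ if $k<3$, and to $o$ if $k=3$. The kernel $L_1$ applies to $s$ the symbol with code $0^k1$ and resets $k$ to zero. Put $K_b=\frac23\delta_o+\frac13L_b$.

Consider the reader that chooses $1$ exactly at the states $(s,3)$ with $s\neq\diamond$. It never enters $\ominus$. From $o$ it reaches $\oplus$ in eight steps with positive probability, and from every state of $R$ it moves to $o$ with probability at least $\frac23$. So the automaton is controllable.

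For a binary word $v$, let $\alpha^+(v)$ and $\alpha^-(v)$ be the probabilities, under the kernels $L_b$ and starting from $o$, of entering $\oplus$ and $\ominus$ at the last letter of $v$ without returning to $o$. Both vanish unless $v$ encodes $\#w_1\$\cdots w_k\$w_{k+1}\#$ with $k\geq0$ and $w_i\in\{a_0,a_1\}^*$. In that case
\[
\alpha^+(v)=\frac{\eta}{1+\eta}\prod_{i\leq k}\acc(w_i),\qquad\alpha^-(v)=\frac{\lambda^k}{1+\eta}.
\]
For a sequence $\beta_1,\beta_2,\dots$, splitting at the last visit to $o$ gives
\begin{equation}\label{last}
p_n^\pm=\sum_{t<n}P(\text{at $o$ after $t$ steps})\,3^{t-n}\alpha^\pm(\beta_{t+1}\cdots\beta_n).
\end{equation}
If $\mathcal P$ is negative, then $\alpha^+\leq\eta\alpha^-$, and (a) follows.

If $\acc(w)>\lambda$, choose $k$ with $\eta(\acc(w)/\lambda)^k\geq M$, and let $\beta$ repeat the code of $\#(w\$)^k$ forever. The word $0001$ occurs in $\beta$ only as a code of $\#$. So every factor that contributes to \eqref{last} encodes $\#(w\$)^k\#$, and $p_n^+\geq Mp_n^-$. A run not yet absorbed moves to $o$ in the last step of a period with probability at least $\frac23$. It is then absorbed within two periods with a fixed positive probability. Hence absorption is almost sure, and (b) follows. \qed

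\section{Proof of Proposition \ref{routing}}\label{appB}

The bound on the memory enters part (a) only through the following lemma.

\begin{lemma}\label{ban}
For every policy in $\Pi_m$ there are numbers $z_t(x)\in\{0,\dots,m\}$ such that the events
\[
G_j=D_j^c\cup\{z_t(X_t)=j\text{ for some }t\}
\]
satisfy $P_j(G_j)\leq3\,\err$ for all $j$.
\end{lemma}

\begin{proof}
The events $D_0,\dots,D_m$ are disjoint, and they are determined by $(X_s)_{s\geq t}$ for every $t$. Their probabilities given $(X_t,I_t)=(x,i)$ do not depend on the type. For each $i$, at most one of these probabilities exceeds $\frac12$. There are $m$ memory states and $m+1$ events, so some $D_j$ has conditional probability at most $\frac12$ for every $i$. Let $z_t(x)$ be such a $j$. Stopping at the first time with $z_t(X_t)=j$ gives $P_j(z_t(X_t)=j\text{ for some }t)\leq2P_j(D_j^c)$.
\end{proof}

\emph{Proof of (a).} Put $E=3\,\err$ and $a_j(n)=P_j(X_{2n}\in H_j)$. Then $a_j(0)=1$ and $a_j(n)\leq\sigma^n$. The private state $s_j$ gives
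\begin{equation}\label{private}
a_j(n+1)\geq c\,a_j(n).
\end{equation}
Let $n^*\leq\infty$ be the least $n$ with $\min_ja_j(n)\leq2E/c$. If $n^*=0$, then $1\leq2E/c\leq C\,\err$ and we are done. Assume $n^*\geq1$.

\emph{Step 1. In each round $n\leq n^*$ we have $z_{2n-1}(e_j)=j$ for all $j$, and there is a letter $\beta_n$ with $z_{2n-1}(r,1-\beta_n)=0$ for all $r\in R$.}

By Lemma \ref{ban}, $P_i(X_t=x)>E$ implies $z_t(x)\neq i$. At the start of the round each type is in its own lane with probability greater than $2E/c$. So every type $i\neq j$ visits $e_j$ with probability greater than $E$, which leaves only $z_{2n-1}(e_j)=j$. Likewise, every type $i\geq2$ visits every crossing with probability greater than $E$. Finally, there is a letter $\beta_n$ that type $1$ chooses at $h_1$ with probability greater than $E/c$. Type $1$ then visits each $(r,1-\beta_n)$ with probability greater than $E$. Only the value $0$ is left at these crossings.

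\emph{Step 2. Deviations are rare.}

Type $j\geq1$ \emph{deviates} if at a junction it does anything other than go to $h_j$. Type $0$ \emph{deviates} in round $n$ if it chooses a letter other than $\beta_n$, does not select $h_0$ at a checkpoint, or does not pass at a crossing. Let $F_j$ be the event that type $j$ deviates in some round $n<n^*$. We claim that
\begin{equation}\label{dev}
P_j(F_j)\leq E/c.
\end{equation}
Condition on the history up to and including the first deviation, in round $n<n^*$. If type $0$ has chosen the wrong letter, then with probability at least $c$ it moves to a crossing where $z_{2n-1}=0$. Any other deviation takes place at a junction, and has one of three results.
\begin{itemize}
\item The process enters a lane $H_i$ with $i\neq j$. With probability at least $c$ it then visits $e_j$ in round $n+1\leq n^*$.
\item The process enters an exit that violates $D_j$.
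\item The process enters $d_j$, with $j\geq1$. Then it was at $e_j$ in round $n$.
\end{itemize}
By Step 1, $G_j$ has conditional probability at least $c$ in every case. This proves \eqref{dev}.

\emph{Step 3. The rounds before $n^*$.}

Until it deviates, type $0$ moves in round $n$ to $d_0$ with probability $1-\sigma$, and otherwise according to $\frac23\delta_o+\frac13L_{\beta_n}=K_{\beta_n}$. Couple it with a copy that never deviates. The two agree in the rounds $n<n^*$ outside $F_0$. By Proposition \ref{base}(a) with $\eta=1$,
\[
P_0(\oplus\text{ in a round}<n^*)-P_0(\ominus\text{ in a round}<n^*)\leq\sum_{n<n^*}\sigma^n(p_n^+-p_n^-)+\frac{2E}c\leq\frac{2E}c.
\]
If $n^*=\infty$, this proves (a).

\emph{Step 4. The remaining rounds.}

Let $n^*<\infty$ and $n=n^*-1$. By \eqref{private}, some $j$ has $a_j(n)\leq2E/c^2$. If $j\geq1$, a copy of type $j$ that never deviates is at $h_j$ after $n$ rounds with probability $\sigma^n$. Hence $a_0(n)\leq\sigma^n\leq a_j(n)+E/c$. Whatever the value of $j$, we get $a_0(n)\leq3E/c^2$.

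Outside $F_0$, type $0$ is in $H_0$ or absorbed after $n$ rounds. So it enters $\oplus$ later with probability at most $3E/c^2+E/c$. Adding Step 3 gives
\[
P_0(\oplus)-P_0(\ominus)\leq6E/c^2=C\,\err.
\]

\emph{Proof of (b) and (c).} Take a sequence $\beta$ from Proposition \ref{base}(b). Let every type choose $\beta_n$ in round $n$, use the flag \emph{stay}, and never deviate. Then at most $m$ types can be at a given state at a given time. Indeed, each lane, private state and exit is used by one type at most. The checkpoint $e_j$ misses type $j$. In round $n$, the crossings $(r,\beta_n)$ miss type $1$ and the crossings $(r,1-\beta_n)$ miss type $0$.

For each pair $(t,x)$, number the types that can be present, and let $I_t$ be the number of the actual type. The type can be read from $(t,X_t,I_t)$, and together with $X_{t+1}$ it determines $I_{t+1}$. So this behavior is a policy in $\Pi_m$.

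If $\sigma=\frac12$ and $M=2$, then $\err=0$ and $P_0(\oplus)-P_0(\ominus)=\sum_n\sigma^n(p_n^+-p_n^-)>0$. This is (b).

If $\sigma=1$, take $M$ large and follow this policy for a fixed number of rounds, so large that type $0$ has entered $\oplus$ with probability close to one. Afterwards disregard type $0$ and give memory state $j$ to type $j\geq1$. Let type $j$ use the flag \emph{leave}, select $d_j$ at $e_j$, and select $h_j$ at the other junctions. It reaches $d_j$ almost surely. This is (c). \qed

\section{Proof of Proposition \ref{banned}}\label{appC}

Call an automaton \emph{complete} if finite words lead to $\oplus$ with probability arbitrarily close to one. We first add letters one at a time.

\begin{lemma}\label{nested}
Let $\mathcal A$ be the automaton of Proposition \ref{base} with parameter $\eta_0$. For every $N\geq2$ one can compute a controllable automaton $\mathcal A_N$ over $\{1,\dots,N\}$ that is complete if $\mathcal P$ is positive, and $\eta_N$-sound if $\mathcal P$ is negative, where $1+\eta_N=(1+\eta_0)^{N-1}$.
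\end{lemma}

\begin{proof}
Let $\mathcal A_2$ be $\mathcal A$ with its letters renamed. It is controllable, and complete if $\mathcal P$ is positive. For soundness, couple a reader with the run $Y$ that reads the unbanned letter at each step. Success by step $T$ implies $Y_T=\oplus$, and $Y_T=\ominus$ implies failure by step $T$. Proposition \ref{base}(a) now gives the claim for $N=2$.

\emph{Construction.} Let $N\geq3$. The automaton $\mathcal A_N$ simulates $\mathcal A$, and after each simulated letter it must pass a \emph{gate}, which is a fresh copy of $\mathcal A_{N-1}$.

A \emph{mode} is a pair $(b,s)\in\{0,1\}^2$, made of a letter of $\mathcal A$ and a parity. The steps are assigned to the four modes cyclically, and we write $c(t)$ for the mode that owns step $t$. A state of $\mathcal A_N$ records the step number modulo $4$, a state $r\in R\cup\{\oplus\}$ of $\mathcal A$, a current mode $c$, and a gate state $y$. The latter is a non-absorbing state of $\mathcal A_{N-1}$ or the symbol \emph{done}. Initially $r=o$, $c=(0,0)$ and $y=\textit{done}$. The letter $a$ acts at step $t$ as follows.
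\begin{enumerate}
\item If $c(t)=c$ and $y\neq\textit{done}$, the letter $N$ leads to $\ominus$, and a letter $a<N$ is fed to the gate. If the gate enters its own $\ominus$, then $\mathcal A_N$ enters $\ominus$. If it enters its own $\oplus$, the gate is \emph{passed}: $\mathcal A_N$ enters $\oplus$ if $r=\oplus$, and otherwise $y$ becomes \emph{done}.
\item If $c(t)=c$ and $y=\textit{done}$, or if $c(t)\neq c$ and $a=N$, then $r,c,y$ do not change.
\item Let $c(t)\neq c$ and $a<N$. If $y=\textit{done}$ and the modes $c(t)=(b,s)$ and $c$ have different parities, a \emph{switch} occurs: $r$ moves according to $K_b$, the mode becomes $c(t)$, and a new gate is opened at its start state. If these conditions fail, or if $r$ moves to $\ominus$, then $\mathcal A_N$ enters $\ominus$.
\end{enumerate}

\emph{Controllability and completeness.} To simulate the $k$-th letter $b_k$, read $N$ until the next step owned by $(b_k,k\bmod2)$, and read $1$ there. Then feed the gate on the steps owned by this mode, reading $N$ on the others. Using the readers that control $\mathcal A$ and $\mathcal A_{N-1}$, this reaches $\oplus$ almost surely.

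If $\mathcal P$ is positive, take a word $b_1\cdots b_n$ that leads $\mathcal A$ to $\oplus$ with probability at least $1-\varepsilon$. Feed every gate a fixed word that passes it with probability at least $1-\varepsilon/n$. This gives a fixed word for $\mathcal A_N$ that leads to $\oplus$ with probability at least $1-2\varepsilon$.

\emph{Soundness.} Let $\mathcal P$ be negative, and fix banned letters $z_t$, a reader and $T$. Call a step $t$ \emph{critical} if $z_t=N$. Say that a gate is passed \emph{early} if none of the steps at which it was fed is critical. Let $\mathcal E$, $\mathcal S$ and $\mathcal F$ be the events of an early pass, of success and of failure, each by step $T$.

Condition on the history up to the opening of a gate at step $t_0$. Consider the steps $t_0+4,t_0+8,\dots$ that are at most $T$ and precede the first critical step in this list. They form a deterministic list, and their banned letters lie in $\{1,\dots,N-1\}$. On these steps our reader acts as a reader for $\mathcal A_{N-1}$. If it fails for a reason external to the gate, we let that reader choose its next banned letter. By induction, the probability that this gate is passed early by step $T$ is at most $\eta_{N-1}$ times the probability of failing by step $T$ while this gate is open. These failure events are disjoint for different gates. Therefore
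\begin{equation}\label{early}
P(\mathcal E)\leq\eta_{N-1}P(\mathcal F).
\end{equation}

List the owners of the critical steps up to $T$, preceded by $c_0=(0,0)$, and merge consecutive equal entries into blocks. This gives a deterministic sequence $c_0,c_1,\dots,c_n$. We claim the following. \emph{Suppose the run performs a critical step $t$ of block $k$, with no failure and no early pass up to and including $t$. Then its switches up to $t$ are exactly to $c_1,\dots,c_k$.}

We argue by induction over the critical steps. Let $t'$ be the previous critical step, or $0$ if there is none. A gate opened after $t'$ and passed before $t$ would be passed early. So there is at most one switch in $(t',t]$. The letter $N$ is banned at $t$, so by rule 3 the mode after step $t$ is $c(t)$. A switch always changes the mode. Hence there is one switch, to $c(t)$, if $t$ starts a new block, and none otherwise. This proves the claim.

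Let $Y$ be the run of $\mathcal A$ on the letters of $c_1,\dots,c_n$. Generate its $k$-th transition and the $k$-th switch from the same uniform random variable, with independent variables for different $k$.

On $\mathcal S\setminus\mathcal E$ the last gate was fed at a critical step, so the claim gives $Y_n=\oplus$. Conversely, suppose $Y_n=\ominus$ and neither $\mathcal E$ nor $\mathcal F$ occurs. Then the run has not succeeded, so it performs all critical steps up to $T$. By the claim its component $r$ follows $Y$ into $\ominus$, which is a failure. This contradiction shows that $\{Y_n=\ominus\}\subset\mathcal E\cup\mathcal F$. By Proposition \ref{base}(a) and \eqref{early},
\[
P(\mathcal S)\leq P(\mathcal E)+\eta_0\big(P(\mathcal E)+P(\mathcal F)\big)\leq\big((1+\eta_0)\eta_{N-1}+\eta_0\big)P(\mathcal F)=\eta_NP(\mathcal F).\qedhere
\]
\end{proof}

Completeness is not yet enough for Proposition \ref{banned}(b), because the weights $\kappa^n$ favor early entries into $\ominus$. The last construction postpones these entries.

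Choose $\eta_0$ with $\eta_N\leq\eta$. The final automaton has stages $1,\dots,N-1$. Each stage runs a fresh copy of $\mathcal A_N$, whose two absorbing states are now ordinary states. At odd steps the letter is fed to the current copy. At even steps, in stage $i$:
\begin{itemize}
\item the letter $i$ changes nothing;
\item the letter $i+1$, if the copy is in its own $\oplus$, starts stage $i+1$, or leads to $\oplus$ when $i+1=N$;
\item every other case leads to $\ominus$.
\end{itemize}
This automaton is controllable because $\mathcal A_N$ is.

\emph{Proof of (a).} Fix banned letters, a reader and $T$. For $i<N$, let $t_i$ be the last even step $t\leq T$ with $z_t=i$, or $0$ if there is none. Success at a step $t\leq T$ uses the letter $N$ at an even step, so $z_t=i$ for some $i<N$. The copy of stage $i$ has then succeeded before step $t_i$.

Condition on the history up to the start of stage $i$ and apply the soundness of $\mathcal A_N$ to the odd steps. As before, a failure at an even step is imitated by choosing the next banned letter. The probability that this copy succeeds before $t_i$ is thus at most $\eta$ times the probability that it fails before $t_i$.

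If the copy fails before $t_i$, then either the whole run has failed, or the copy is in its own $\ominus$. In the second case the reader must choose $i$ at every later even step, and $i$ is banned at $t_i$. Either way the run fails in stage $i$ by step $T$. These events are disjoint for different $i$, and summing over $i$ proves (a).

\emph{Proof of (b).} Take words $v_1,\dots,v_{N-1}$ such that $v_i$ leads $\mathcal A_N$ to $\oplus$ with probability $1-\varepsilon_i\geq\frac12$. In stage $i$ read $v_i$ at the odd steps. Read $i$ at the even steps, except for the last one, where we read $i+1$. Stage $i$ ends at step $T_i=2(|v_1|+\dots+|v_i|)$, and the automaton is absorbed by step $T_{N-1}$.

It enters $\ominus$ only at the steps $T_i$, with probability at most $\varepsilon_i$. It enters $\oplus$ at step $T_{N-1}$ with probability at least $2^{-N}$. Hence
\[
\frac{\sum_n\kappa^np_n^-}{\sum_n\kappa^np_n^+}\leq2^N\sum_{i<N}\varepsilon_i\,\kappa^{-2(|v_{i+1}|+\dots+|v_{N-1}|)}.
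\]
Choose the words in the order $v_{N-1},\dots,v_1$. By completeness, each term can be made as small as we wish. \qed

\section{Proof of Proposition \ref{safety}}\label{appD}

Since $N_+(f)=0$, the sequence $f(W_t)$ is nonincreasing. It takes finitely many values, so it is eventually constant. Drawing all the random choices of a policy in $\Pi_m$ in advance writes it as a mixture of deterministic policies in $\Pi_m$, so it suffices to consider these. They are sequences of rules from a finite set, and they form a compact space.

The functions $\pi\mapsto E^\pi_\nu f(W_T)$ are continuous and decrease to $J$. By compactness, their maxima, which are computable, decrease to $V_m$. On the other hand, the payoff of an eventually periodic policy can be computed from a finite Markov chain. It remains to show that these payoffs approach $V_m$. We can then compute upper and lower bounds until they are close enough.

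Fix a deterministic $\pi$ and $\varepsilon>0$. Let $Z_t$ be the state, after reading $W_t$, of the deterministic automaton that defines $f$. Let $S$ be the finite set of possible triples $(X_t,I_t,Z_t)$. Put $n=2^{|S|}$, and let $p$ be the least positive transition probability of the model. Choose $T$ so that $f(W_t)$ changes after time $T$ with probability less than $\varepsilon p^n$. Let $H\subset S$ consist of the triples that have probability at least $\varepsilon$ at time $T$.

Starting from $H$ at time $T$, no change of $f(W_t)$ is possible within $n$ steps. Among the $n+1$ sets of triples reachable from $H$ at times $T,\dots,T+n$, two are equal. Repeat forever the rules used between these two times. Under the resulting eventually periodic policy, $f(W_t)$ never changes after time $T$ on trajectories that are in $H$ at time $T$. Its payoff is therefore at least
\[
E^\pi_\nu f(W_T)-2|S|\varepsilon\|f\|_\infty\geq J(\pi)-2|S|\varepsilon\|f\|_\infty.
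\]
Since $\varepsilon$ is arbitrary, the proof is complete. \qed

\end{document}
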